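# How Lazy Can a No-Regret Agent Be in a Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

An agent controls a known, uniformly ergodic Markov decision process whose reward functions are chosen by an oblivious opponent. It may install only $M$ stationary policies in $T$ steps. We determine the cost of this restriction. With mixing time $\gamma$, action set $A$, and no bound on the number of states, the minimax cumulative regret is
$$\min\Big\{T,\ \frac{\gamma T\log|A|}{M}+\gamma\sqrt{T\log|A|}\Big\}$$
up to a factor $O(\log T)$. Hence about $\sqrt T$ calls to a planner suffice for about $\sqrt T$ regret, however large the state space is. The algorithm updates at random times that do not depend on the rewards, and extrapolates the regularized leader in the direction of the latest reward function. Doubling the unbiased extrapolation gives a bound that holds with high probability. We also show that a budget of $M(T)$ policies permits almost-sure no-regret if and only if $M(T)/\log T\to\infty$.

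*Key words:* Markov decision processes; online learning; lazy algorithms; switching budgets

## 1. Introduction.

In the online decision problem of Hannan [10], an agent acts repeatedly against an unknown reward sequence and is compared with the best fixed action in hindsight. Even-Dar et al. [7] added a controlled Markov state, so that the comparison is with the best stationary policy of a Markov decision process (MDP). Their cumulative regret is $O(\gamma^2\sqrt{T\log|A|})$, and Neu et al. [14] reduced $\gamma^2$ to $\gamma^{3/2}$. These bounds do not depend on the size of the state space $S$. The algorithm, however, evaluates and replaces its policy at every step.

Yu et al. [20] proposed a *lazy* agent, which plans against the empirical average reward at predetermined times and keeps its policy in between. It uses about $T^{3/4}$ policies. The regret bound stated for it is about $T^{3/4}$ and is linear in $|S|$. The authors attribute the slower rate to laziness [20, Remarks 4.3 and 7.8], and the lazy strategy of Guan et al. [9] also loses in rate. We ask how much of this loss is unavoidable. In particular, can an agent be lazy while keeping both the rate $\sqrt T$ and independence of $|S|$?

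**Example 1.1 (Independent states).** Suppose that states are drawn independently and uniformly. There is then a separate experts problem at each state, and each can be solved with $O(\sqrt T)$ changes of action. But the policy changes whenever any of its $|S|$ components does, which may be at nearly every step. Forcing the components to update together on a fixed grid of $M$ times raises the regret to order $T/\sqrt M$.

The methods known to us fall on one side or the other of this example. For $n$ experts, few switches are achieved by the lazy leader of Kalai and Vempala [12] and the shrinking dartboard of Geulen et al. [8]. Altschuler and Talwar [3] obtained high-probability guarantees and showed that a small budget $M$ costs about $T\log n/M$. With policies as experts, as in Abbasi-Yadkori et al. [1] and Chandrasekaran and Tewari [5], this becomes $T|S|\log|A|/M$. The bounds for lazy online convex optimization in [2, 19] contain a power of the dimension, here $|S||A|$. Against an adaptive opponent, $T/\sqrt M$ cannot be improved (Chen et al. [6]).

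Our contributions are the following:

- An algorithm with expected regret $O(\gamma M+\gamma T\log|A|\log T/M)$, and a similar bound with high probability. It solves at most $M$ planning problems, and neither bound involves $|S|$.
- A lower bound for all agents that matches this trade-off in $T$, $M$, $\gamma$, and $|A|$, up to a factor $O(\log T)$.
- Examples showing that the two features of the algorithm, random timing and use of the latest reward function, are each insufficient alone.
- The exact threshold on the number of policies for almost-sure no-regret.

We give the model in §2 and the examples in §3. The algorithm is analyzed in §4, and the lower bound is proved in §5. Section 6 treats almost-sure guarantees, and §7 concludes. The lemmata are proved in the appendix.

## 2. Problem definition.

Let $S$ and $A$ be finite, with $|A|\ge2$, and let $P(s'\mid s,a)$ be a known transition kernel. At step $t=0,1,\dots$:

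1. The agent sees $s_t$ and selects a stationary policy $\sigma_t:S\to\Delta(A)$, using its past observations and private randomness.
2. It draws $a_t\sim\sigma_t(\cdot\mid s_t)$. We write $z_t=(s_t,a_t)$.
3. It earns $r_t(z_t)$ and observes the whole function $r_t:S\times A\to[0,1]$.
4. The next state is drawn from $P(\cdot\mid z_t)$.

A *phase* is a maximal interval on which $\sigma_t$ is constant, and $N_T$ is the number of phases in the first $T$ steps. We put $R_t=\sum_{i<t}r_i$. For a function $W$ on $S$, we write $PW(s,a)=\sum_{s'}P(s'\mid s,a)W(s')$, and we also regard $W$ as a function on $S\times A$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Assumptions.

We use the two assumptions of [20] throughout.

**Assumption 2.1 (Uniform ergodicity).** There is an integer $\gamma\ge1$ such that the transition matrix $P_\mu$ of every stationary policy $\mu$ has a stationary distribution $\pi_\mu$ with
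$$\|P_\mu^t(s,\cdot)-\pi_\mu\|_1\le2e^{1-t/\gamma}\qquad\text{for all }s\in S,\ t\ge0 .$$

**Assumption 2.2 (Oblivious opponent).** The sequence $r_0,r_1,\dots$ is fixed before play begins.

### 2.2. Regret.

Let $q_\mu(s,a)=\pi_\mu(s)\mu(a\mid s)$. The cumulative regret is the random variable
$$\mathrm{Reg}_T=\max_\mu\,\langle R_T,q_\mu\rangle-\sum_{t<T}r_t(z_t).$$
This is $T$ times the steady-state regret of [20]. Since $\sum_t2e^{1-t/\gamma}\le11\gamma$, starting the comparison policy at $s_0$ changes it by at most $11\gamma$.

Our lower bounds use random reward sequences drawn before play. Averaging then gives a fixed sequence with at least the same expected regret.

## 3. Counterexamples.

Both examples have one state and two actions, with rewards $(1+v_t)/2$ and $(1-v_t)/2$.

**Example 3.1 (Deterministic schedule).** Suppose that the policy must be constant on each of $M$ predetermined intervals, of lengths $\ell_1,\dots,\ell_M$. Let $v_t$ equal an independent uniform sign $\varepsilon_j$ on interval $j$. The agent earns $T/2$ in expectation. By Khintchine's inequality,
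$$\mathbb E\,\mathrm{Reg}_T=\tfrac12\,\mathbb E\Big|\sum_j\varepsilon_j\ell_j\Big|\ge\Big(\tfrac18\sum_j\ell_j^2\Big)^{1/2}\ge\frac{T}{\sqrt{8M}} .$$

**Example 3.2 (Random schedule, empirical average only).** Suppose that a private seed determines at most $M\le cT$ update times, and that the policy installed at time $t$ is a function of the seed, $t$, and $R_t$.

Take $B$ blocks of length $\ell=\lfloor T/B\rfloor$. On block $j$, let $v_t=V_j$, where the $V_j$ are independent and uniform on $[-1,1]$. Put $v_t=0$ on the remaining steps. The best action earns at least $T/2+c\ell\sqrt B$ in expectation.

Fix the seed. A policy installed no later than the first step of block $j$ is independent of $V_j$. One installed later in the block is a function of $Y+\alpha V_j$, where $Y=V_1+\dots+V_{j-1}$ and $\alpha\in(0,1)$. For $j\ge2$, the density of $Y$ is unimodal and at most $C/\sqrt j$. A shift of size at most one therefore changes it by at most $C/\sqrt j$ in $L^1$. Hence, for $|\phi|\le1$,
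$$\mathbb E[V_j\phi(Y+\alpha V_j)]=\mathbb E\big[V_j\big(\phi(Y+\alpha V_j)-\phi(Y)\big)\big]\le C/\sqrt j .$$
This bound is trivial for $j=1$. At most $M$ blocks contain an update, so the agent earns at most $T/2+C\ell\sqrt M$. Taking $B$ to be a large constant multiple of $M$ gives $\mathbb E\,\mathrm{Reg}_T\ge cT/\sqrt M$.

In both cases, regret $O(\sqrt T)$ requires a number of updates linear in $T$.

## 4. Follow the extrapolated leader.

### 4.1. Algorithm description.

For $x\in\mathbb R^{S\times A}$, consider the soft Bellman equation of entropy-regularized planning (see Neu et al. [15]):
$$\Phi(x)+V(s)=\log\sum_{a}\exp\big(x(s,a)+PV(s,a)\big),\qquad s\in S. \tag{1}$$
Let $\mu_x(a\mid s)$ be proportional to $\exp(x(s,a)+PV(s,a))$. Lemma 4.1 below shows that $\Phi$ is well defined, smooth, and convex, with $\nabla\Phi(x)=q_{\mu_x}$.

Given integers $1\le M\le T$ and $\delta\in(0,1/2]$, set
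$$L=\log\frac{8T}{\delta},\qquad p=\frac M{8T},\qquad \kappa=\frac{2(1-p)}p,\qquad \eta=\frac p{C_0\gamma L},$$
where $C_0$ is a sufficiently large absolute constant. Put $r_{-1}=0$.

**Algorithm 1 (Lazy extrapolated leader)**

1. (*Schedule.*) Set $b_0=1$ and draw independent Bernoulli($p$) variables $b_1,\dots,b_{T-1}$. The update times are the first $M$ steps with $b_t=1$, or all such steps if there are fewer.
2. (*Plan.*) At an update time $t$, solve (1) for $x=\eta R_t$.
3. (*Extrapolate.*) Compute $y_t=\nabla\Phi(x)+\kappa\eta\,\nabla^2\Phi(x)\,r_{t-1}$.
4. (*Follow.*) Until the next update, use the policy $\nu[y_t]$, where
$$\nu[y](a\mid s)=\frac{y^+(s,a)}{\sum_{a'}y^+(s,a')} .$$
Here $y^+$ is the positive part of $y$, and the action is uniform if the denominator vanishes.

Step 3 only requires solving the linear systems obtained by differentiating (1) and the stationarity equations.

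To motivate this step, let $q_t=\nabla\Phi(\eta R_t)$ and note that
$$q_t=(1-p)\,q_{t-1}+p\Big[q_t+\tfrac{1-p}{p}(q_t-q_{t-1})\Big].$$
An agent that jumps to the bracketed point with probability $p$ tracks $q_t$ in expectation. The shrinking dartboard [8] rests on a related decomposition of consecutive weight vectors. Corrections by the latest reward also appear in optimistic learning [17] and derivative-action play [18].

There are two obstacles. First, the extrapolated point need not be a state-action distribution. Second, the $M$ phases each have length about $T/M$, so random fluctuations of order $T/\sqrt M$ can arise. Lemma 4.4 deals with the first. The factor 2 in $\kappa$ deals with the second, by creating a positive drift proportional to the variance.

### 4.2. Results.

**Theorem 4.1 (Regret of the lazy extrapolated leader).** *Algorithm 1 uses at most $M$ phases. For every initial state and reward sequence, with probability at least $1-\delta$,*
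$$\mathrm{Reg}_T\le C\Big[\gamma M+\frac TM\Big(\gamma\log|A|+\log\frac1\delta\Big)\log\frac T\delta\Big]. \tag{2}$$
*With $\delta=1/(2T)$, it also satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\gamma\Big[M+\frac{T\log|A|\,\log(2T)}M\Big]. \tag{3}$$

**Remark 4.1.** An agent need not spend its whole budget. Using the smaller of $M$ and $\lceil\sqrt{T\log|A|\log(2T)}\rceil$ in (3) gives
$$\mathbb E\,\mathrm{Reg}_T\le C\gamma\Big[\frac{T\log|A|\log(2T)}M+\sqrt{T\log|A|\log(2T)}\Big].$$

The theorem follows from a proposition that does not involve the MDP. For a schedule $(b_t)$, let $n(t)$ be the first $t'>t$ with $b_{t'}=1$, or $T$ if there is none. Put $U_t=R_{n(t)}-R_t$.

**Proposition 4.1 (Extrapolation on a random schedule).** *Let $0<\theta\le p$. Let $\Psi$ be a smooth convex function on $\mathbb R^{S\times A}$ such that, everywhere,*
$$|\nabla^2\Psi[u,v]|\le\theta\quad\text{and}\quad|\nabla^3\Psi[u,u,v]|\le\theta^2\qquad\text{for }\|u\|_\infty,\|v\|_\infty\le1 .$$
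*Put $y_t=\nabla\Psi(R_t)+\kappa\nabla^2\Psi(R_t)r_{t-1}$. For every $w>0$, with probability at least $1-Te^{p-p/\theta}-e^{-w}$,*
$$\sum_{t<T}b_t\langle y_t,U_t\rangle\ge\Psi(R_T)-\Psi(0)-3\theta T-49w/\theta .$$

The following lemmata connect the proposition to the MDP. For a stationary policy $\mu$, let $\mathbb E_s$ denote expectation under $\mu$ from state $s$. Define the bias and the advantage of a function $f$ on $S\times A$ by
$$W_\mu f(s)=\sum_{j\ge0}\big(\mathbb E_sf(z_j)-\langle f,q_\mu\rangle\big),\qquad \mathcal A_\mu f=f+PW_\mu f-W_\mu f-\langle f,q_\mu\rangle .$$

The first lemma collects standard facts about regularized planning and policy gradients (cf. [11, 15]).

**Lemma 4.1 (Soft planning).** *Equation (1) has a solution, unique up to adding a constant to $V$. The maps $x\mapsto\Phi(x)$ and $x\mapsto\mu_x$ are smooth. We have $\Phi(0)=\log|A|$ and $\Phi(x)\ge\max_\nu\langle x,q_\nu\rangle$. With $\mu=\mu_x$, the derivative of $\log\mu_x$ in direction $u$ is $\mathcal A_\mu u$, and*
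$$\nabla\Phi(x)=q_\mu,\qquad\nabla^2\Phi(x)[u,v]=\langle\mathcal A_\mu u\cdot\mathcal A_\mu v,\ q_\mu\rangle. \tag{4}$$

The second combines Khas'minskii's moment argument [13] with a total-variance argument of the kind used by Azar et al. [4].

**Lemma 4.2 (Moments of advantages).** *Fix $\mu$. Suppose that $|f(s,a)|\le F(s)$ and $\mathbb E_s\sum_{j<\gamma}F(s_j)\le B$ for all $s,a$. Then*
$$\|\mathcal A_\mu f\|_\infty\le20B,\qquad \mathbb E_s\sum_{j<\gamma}\mathcal A_\mu f(z_j)^2\le441B^2,\qquad\langle(\mathcal A_\mu f)^2,q_\mu\rangle\le\frac{441B^2}\gamma .$$
*Moreover, if $\|u\|_\infty\le1$ and $k\ge1$ is an integer, then*
$$\mathbb E_s\exp\Big(-\frac1{60\gamma}\sum_{j<k\gamma}\mathcal A_\mu u(z_j)\Big)\le2^k. \tag{5}$$

**Lemma 4.3 (Smoothness).** *If $\|u\|_\infty,\|v\|_\infty\le1$, then $|\nabla^2\Phi[u,v]|\le C\gamma$ and $|\nabla^3\Phi[u,u,v]|\le C\gamma^2$ everywhere.*

**Lemma 4.4 (Feasibility).** *Let $\|u\|_\infty\le1$, $0<\beta\le1/\gamma$, and $y=\nabla\Phi(x)+\beta\nabla^2\Phi(x)u$. Then*
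$$\|q_{\nu[y]}-y\|_1\le C\gamma^2\exp\Big(-\frac1{120\beta\gamma}\Big).$$

**Lemma 4.5 (Execution).** *For a fixed policy sequence with at most $M$ phases, the sum $\sum_{t<T}\big(\langle r_t,q_{\sigma_t}\rangle-r_t(z_t)\big)$ is at most $C\gamma(M+\sqrt{Tw})$ with probability at least $1-e^{-w}$.*

We now prove Proposition 4.1 and Theorem 4.1.

**Proof of Proposition 4.1.** Define
$$D_t=\Psi(R_{n(t)})-\Psi(R_t)-\langle\nabla\Psi(R_t),U_t\rangle\ge0,\qquad g_t=\nabla^2\Psi(R_t)[r_{t-1},U_t].$$
Thus $D_t$ is the cost of holding the gradient fixed from step $t$ to the next update, and $\kappa g_t$ is the gain from extrapolation. Note that $g_0=0$. Telescoping gives
$$\sum_tb_t\langle y_t,U_t\rangle=\Psi(R_T)-\Psi(0)+\sum_tb_t(\kappa g_t-D_t). \tag{6}$$
Call $t$ *short* if $n(t)-t\le1/\theta$. The probability that some $t$ is not short is at most $T(1-p)^{\lfloor1/\theta\rfloor}\le Te^{p-p/\theta}$.

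*Step 1: local estimates.* Let $t\ge1$ be short, and write $r=r_{t-1}$. Since $\|U_t\|_\infty\le1/\theta$,
$$|g_t|\le1,\qquad D_t\le1/(2\theta). \tag{7}$$
For real $\alpha$, put
$$f(\alpha)=\Psi(R_{n(t)})-\Psi(R_t-\alpha r)-\langle\nabla\Psi(R_t-\alpha r),\,U_t+\alpha r\rangle .$$
By convexity, $f\ge0$. Also $f(0)=D_t$, $f'(0)=g_t$, and
$$f''(\alpha)=\nabla^2\Psi[r,r]-\nabla^3\Psi[r,r,U_t+\alpha r],$$
with derivatives taken at $R_t-\alpha r$. Hence $|f''(\alpha)|\le3\theta$ for $|\alpha|\le1/\theta$. Taylor's formula at $\alpha=-g_t/(3\theta)$ gives $0\le D_t-g_t^2/(6\theta)$, that is,
$$g_t^2\le6\theta D_t. \tag{8}$$
If $b_t=0$, then $n(t-1)=n(t)$ and $f(1)=D_{t-1}$. In that case,
$$g_t\ge D_{t-1}-D_t-\tfrac32\theta. \tag{9}$$

*Step 2: the surplus.* Suppose that all steps are short. For each $i$ with $b_i=1$, sum (9) over $i<t<n(i)$ and use $D_{n(i)-1}\le\theta/2$. Adding the results gives
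$$\sum_t(1-b_t)g_t\ge\sum_tb_tD_t-\tfrac32\theta T .$$
Since $\kappa b_t=2(b_t-p)/p+2(1-b_t)$ and $D_0\ge0$, we obtain
$$\sum_tb_t(\kappa g_t-D_t)\ge\sum_{t=1}^{T-1}X_t-3\theta T, \tag{10}$$
where
$$X_t=\Big(\frac{2(b_t-p)}p\,g_t+b_tD_t\Big)\mathbf 1\{t\text{ is short}\}.$$

*Step 3: concentration in reverse time.* We no longer suppose that all steps are short. Because the opponent is oblivious, $n(t)$, $g_t$, and $D_t$ are functions of $b_{t+1},\dots,b_{T-1}$. Let $\mathbb E'$ denote expectation given these variables. If $t$ is short, then $\mathbb E'X_t=pD_t$. By (7), (8), and $\theta\le p$,
$$\mathbb E'X_t^2\le\frac{8g_t^2}p+2pD_t^2\le\frac{48\theta D_t}p+\frac{pD_t}\theta\le\frac{49}\theta\,pD_t .$$
Let $\lambda=\theta/49$. Then $-\lambda X_t\le2\lambda/p\le1$. The inequality $e^h\le1+h+h^2$ for $h\le1$ gives $\mathbb E'e^{-\lambda X_t}\le1$. This also holds when $t$ is not short.

Integrating out $b_1,b_2,\dots$ in this order yields $\mathbb E\exp(-\lambda\sum_tX_t)\le1$. By Markov's inequality, $\sum_tX_t\ge-49w/\theta$ with probability at least $1-e^{-w}$. Combine this with (6) and (10). □

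**Proof of Theorem 4.1.** Since $\mathrm{Reg}_T\le T$, both bounds are trivial unless $\gamma\le T$ and $M\ge L$. Assume these inequalities. The cap on the number of updates takes effect with probability at most
$$\Pr\Big(\sum_{t\ge1}b_t\ge M\Big)\le(eTp/M)^M\le e^{-M}\le\delta/8 .$$

Let $\Psi(R)=\Phi(\eta R)/\eta$ and $\theta=p/L=C_0\gamma\eta$. By (4) and Lemma 4.3, Proposition 4.1 applies when $C_0$ is large, and its vectors $y_t$ are those of the algorithm. We have $Te^{p-p/\theta}\le\delta/4$. Lemma 4.1 gives
$$\Psi(R_T)-\Psi(0)\ge\max_\mu\langle R_T,q_\mu\rangle-\frac{\log|A|}\eta .$$

Apply Lemma 4.4 with $\beta=\kappa\eta\le2/(C_0\gamma L)$. For $C_0\ge480$,
$$\|q_{\nu[y_t]}-y_t\|_1\le C\gamma^2e^{-2L}\le C\gamma/T .$$
Replacing each $y_t$ by $q_{\nu[y_t]}$ therefore costs at most $C\gamma$ in total. Given the schedule, the policy sequence is fixed, so Lemma 4.5 applies. Altogether, for every $w>0$, with probability at least $1-\delta/2-2e^{-w}$,
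$$\mathrm{Reg}_T\le C\Big[\gamma M+\frac{TL}M\big(\gamma\log|A|+w\big)+\gamma\sqrt{Tw}\Big].$$

Now use $\sqrt{Tw}\le M+Tw/M$. Taking $w=\log(4/\delta)\le L$ proves (2). For (3), integrate the tail bound over $w$. The additive probability $\delta/2$ contributes at most $\delta T/2\le1$, because $\mathrm{Reg}_T\le T$. □

## 5. A lower bound.

The next result applies to every agent, including those whose update times depend on the rewards and the trajectory. Its proof adapts the random-block constructions for switching budgets [3, 8, 19].

**Theorem 5.1 (Price of laziness).** *For all integers $\gamma\ge2$ and $|A|\ge2$, there is an MDP satisfying Assumption 2.1 with the following property. If an agent has $\mathbb EN_T\le M$ on every reward sequence, then on some reward sequence*
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\Big\{T,\ \frac{\gamma T\log|A|}M+\gamma\sqrt{T\log|A|}\Big\}.$$

**Proof.** The states are the words over $A$ of length at most $2\gamma$, and play starts at the empty word. Words of length $2\gamma$ are called leaves. At each step, an independent coin resets the state to the empty word with probability $1/\gamma$. Otherwise the action is appended to the word, except that a leaf stays unchanged.

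The resets imply Assumption 2.1. A policy that spells a given leaf has stationary mass $(1-1/\gamma)^{2\gamma}\ge1/16$ on it. Let $k=\gamma\lfloor\log_2|A|\rfloor$. Fix a map $(\chi_0,\dots,\chi_{k-1})$ from the leaves onto $\{\pm1\}^k$ that depends only on the first $\gamma$ letters. Set $\chi_i=0$ off the leaves.

For $1\le\ell\le T$, take $B=\lfloor T/\ell\rfloor$ blocks of length $\ell$ and independent uniform signs $\varepsilon_j$. On block $j$, let
$$r_t(s,a)=\tfrac12\big(1+\varepsilon_j\,\chi_{j\bmod k}(s)\big).$$
The remaining steps have reward $1/2$. Choosing the best leaf in hindsight and applying Khintchine's inequality gives
$$\mathbb E\max_\mu\langle R_T,q_\mu\rangle-\frac T2\ge\frac\ell{32}\sum_{i<k}\mathbb E\Big|\sum_{j\equiv i\ (\mathrm{mod}\ k)}\varepsilon_j\Big|\ge\frac\ell{64}\min\{B,\sqrt{kB}\}. \tag{11}$$

*Step 1: short blocks.* Let $\ell=\min\{\gamma,T\}$. If the agent is at a leaf during block $j$, it chose the first $\gamma$ letters before that block. Thus $\chi_i(s_t)$ is determined by the earlier history and the reset coins, and is independent of $\varepsilon_j$. The agent earns $T/2$ in expectation, so (11) gives
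$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\sqrt{k\gamma T}\}. \tag{12}$$

*Step 2: general blocks.* Within each block, compare the agent with a copy that keeps the policy in force at the first step of the block. The copy earns $\ell/2$ in expectation. The two can be coupled to agree unless the agent changes policy in that block, and their rewards then differ by at most $\ell$. Hence the agent earns at most $T/2+\ell M$ in expectation.

Let $M'=\max\{M,k\}$ and $B_0=\lceil(128M')^2/k\rceil$. If $T\ge B_0$, take $\ell=\lfloor T/B_0\rfloor$, so that $B\ge B_0\ge k$. By (11),
$$\mathbb E\,\mathrm{Reg}_T\ge2\ell M'-\ell M\ge ckT/M' .$$
If $T<B_0$, then $kT/M'\le C\min\{T,\sqrt{kT}\}$, and (12) gives the same conclusion. Since $kT/M'=\min\{T,kT/M\}$, the better of the two constructions proves the theorem. □

## 6. Almost-sure regret.

We return to the criterion of [20]. An agent that does not know the horizon has *no regret* if $\limsup_T\mathrm{Reg}_T/T\le0$ almost surely, for every reward sequence.

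**Corollary 6.1.** *For every $\alpha\in(0,1/2]$, there is an agent with $N_T=O(T^\alpha)$ such that, for every reward sequence,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T^{1-\alpha}\log^2T}\le C\qquad\text{almost surely}.$$

**Proof.** Restart Algorithm 1 on consecutive epochs of lengths $2^j$, with $M=\lceil2^{\alpha j}\rceil$ and $\delta=4^{-j}/2$. Setting all rewards after a given step to zero does not affect earlier play. Hence (2) applies to each prefix of an epoch, conditionally on its initial state.

By a union bound and the Borel–Cantelli lemma, almost surely (2) holds for all prefixes of all but finitely many epochs. For large $j$, its right-hand side is at most $C2^{(1-\alpha)j}j^2$. Regret is subadditive over epochs, and summation gives the claim. □

**Theorem 6.1 (The least budget for no-regret).** *Fix an MDP satisfying Assumption 2.1 and a function $M(T)\ge1$. The following are equivalent:*

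1. *Some no-regret agent satisfies, on every reward sequence, $N_T\le M(T)$ for all large $T$ almost surely.*
2. *$M(T)/\log T\to\infty$.*

**Proof.** Assume statement 2. Choose nondecreasing integers $m_j\to\infty$ such that $1\le m_j\le2^{j/2}$ and, for large $j$, $(j+1)m_j\le M(T)$ whenever $T\ge2^j$. Divide the epoch of length $n=2^j$ into $m=m_j$ nearly equal intervals. At the start of each, install $\mu_{\eta R}$, where $\eta=\sqrt m/n$ and $R$ is the reward accumulated in the epoch. This respects the budget for large $T$.

Apply (6) with $\kappa=0$ and $\Psi(R)=\Phi(\eta R)/\eta$. By Lemmata 4.1 and 4.3, on every prefix of the epoch, $\sum_t\langle r_t,q_{\sigma_t}\rangle$ falls short of the best stationary policy by at most
$$\frac{\log|A|}\eta+\frac{C\gamma\eta n^2}m=\frac{(\log|A|+C\gamma)\,n}{\sqrt m}=o(n).$$
Lemma 4.5 with $w=2j+1$, a union bound over prefixes, and Borel–Cantelli now give statement 1.

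Conversely, assume statement 1. Fix an action $a^\circ$ and an integer $B\ge1$, and put $K=B+1$. Divide the epoch $[K^j,K^{j+1})$ into $B$ blocks of length $K^j$. For each block, draw an independent sign $\varepsilon$. Give reward $(1+\varepsilon)/2$ to $a^\circ$ and $(1-\varepsilon)/2$ to all other actions, at every state. Set $r_0=0$. By Fubini's theorem, the agent's guarantees hold almost surely for this random sequence.

Let $G_j$ be the regret within epoch $j$, and let $n_j$ count its blocks that contain a policy change. Khintchine's inequality and the coupling in Step 2 of the proof of Theorem 5.1 give
$$\mathbb E\big[G_j/K^j+n_j\ \big|\ \text{history before epoch }j\big]\ge\sqrt{B/8}.$$
These variables are bounded by $2B$ in absolute value. By the strong law for martingale differences, their running averages have lower limit at least $\sqrt{B/8}$ almost surely.

Since $\mathrm{Reg}_{K^{j+1}}\ge G_j-K^j$, no-regret implies $\limsup_jG_j/K^j\le1$. Therefore, almost surely,
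$$\liminf_{T\to\infty}\frac{M(T)}{\log T}\ge\liminf_{T\to\infty}\frac{N_T}{\log T}\ge\frac{\sqrt{B/8}-1}{\log(B+1)} .$$
Letting $B\to\infty$ proves statement 2. □

## 7. Conclusions.

Against an oblivious opponent, laziness costs at most logarithmic factors until the number of policies falls to about $\sqrt T$. Below that point, the cost is inversely proportional to the budget. Neither statement depends on the number of states.

We have not determined whether the factor $\log T$ in (3) is necessary. The MDP of Theorem 5.1 has $|A|^{\Theta(\gamma)}$ states, so a better dependence on $\gamma$ may be possible for smaller state spaces. Our algorithm also uses the transition kernel and complete reward functions, and the corresponding trade-off without either remains to be studied.

## Appendix. Proofs.

We use three facts that follow directly from the definitions. We drop the subscript $\mu$ when the policy is clear.

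- **(F1)** $\sum_a\mu(a\mid s)\mathcal A_\mu f(s,a)=0$ for every $s$.
- **(F2)** $\mathcal A_\mu$ annihilates constants and functions of the form $PW-W$. The latter have mean zero under every $q_\nu$.
- **(F3)** $(\mathcal A_\mu-I)f=(\mathcal A_\mu-I)\bar f$, where $\bar f(s)=\sum_a\mu(a\mid s)f(s,a)$.

By the uniform convergence in Assumption 2.1, $\pi_\mu$, $W_\mu$, and $\mathcal A_\mu$ are continuous in $\mu$.

**Proof of Lemma 4.1.** For a policy $\mu$, let $e_\mu(s)=\sum_a\mu(a\mid s)(x(s,a)-\log\mu(a\mid s))$ and $V=W_\mu e_\mu$. Map $\mu$ to the policy proportional to $\exp(x+PV)$. This map is continuous, so Brouwer's theorem gives a fixed point. At that point, the Poisson equation $\langle e_\mu,q_\mu\rangle+V=e_\mu+P_\mu V$ is (1).

By the mean value theorem applied at each state, the difference $(\phi,h)$ of two solutions satisfies $\phi+h=P_\nu h$ for some policy $\nu$. Integrating against $\pi_\nu$ gives $\phi=0$, and mixing then shows that $h$ is constant. The same argument shows that the Jacobian of (1) in $(\Phi,V)$ is invertible once one coordinate of $V$ is fixed. The implicit function theorem gives smoothness.

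Differentiating (1) in direction $u$ yields the Poisson equation for $u$ under $\mu=\mu_x$. Hence $\dot\Phi=\langle u,q_\mu\rangle$ and $\dot V=W_\mu u$ up to a constant. Since $\log\mu_x=x+PV-V-\Phi$, its derivative is $\mathcal A_\mu u$. With $\mu'=\mu_{x+\epsilon u}$, (F1) and (F2) give
$$\langle v,q_{\mu'}-q_\mu\rangle=\sum_s\pi_{\mu'}(s)\sum_a(\mu'-\mu)(a\mid s)\,\mathcal A_\mu v(s,a).$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ proves (4).

Finally, $V=0$ solves (1) at $x=0$ with $\Phi(0)=\log|A|$. Integrating $\Phi(x)+V\ge x+PV$ against $q_\nu$ gives $\Phi(x)\ge\langle x,q_\nu\rangle$. □

**Proof of Lemma 4.2.** Ordering the indices in the expansion of the power and applying the Markov property repeatedly gives
$$\mathbb E_s\Big(\sum_{j<\gamma}F(s_j)\Big)^m\le m!\,B^m,\qquad m\ge1. \tag{13}$$
Let $G(s)=\mathbb E_s\sum_{j<\gamma}f(z_j)$. Then $|G|\le B$ and $\pi_\mu G=\gamma\langle f,q_\mu\rangle$. The bias $W=W_\mu f$ equals $\sum_{i\ge0}(P_\mu^{i\gamma}G-\pi_\mu G)$, so $|W|\le\sum_i2e^{1-i}B\le9B$. As $|f|\le B$, we get $|\mathcal Af|\le20B$.

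Next,
$$\sum_{j<\gamma}\mathcal Af(z_j)+\sum_{j<\gamma}\big(W(s_{j+1})-PW(z_j)\big)=\sum_{j<\gamma}\big(f(z_j)-\langle f,q_\mu\rangle\big)+W(s_\gamma)-W(s_0).$$
In chronological order, the $2\gamma$ terms on the left are martingale differences, and so are orthogonal. By (13), the right side has $L^2$ norm at most $(\sqrt2+1+18)B\le21B$. This proves the second bound. Averaging it over $s\sim\pi_\mu$ proves the third.

For (5), apply these bounds to $u$ with $B=\gamma$, and let $h(s)=\sum_a\mu(a\mid s)\mathcal Au(s,a)^2$. Put
$$Y=\sum_{j<k\gamma}\mathcal Au(z_j),\qquad H=\sum_{j<k\gamma}h(s_j),\qquad \lambda=\frac1{30\gamma}.$$
Inequality (13) with $F=h$ and $B=441\gamma^2$ gives $\mathbb E_s\exp(\lambda^2\sum_{j<\gamma}h(s_j))\le2$. By the Markov property, $\mathbb E_se^{\lambda^2H}\le2^k$.

Since $\lambda|\mathcal Au|\le1$, (F1) gives $\sum_a\mu(a\mid s)e^{-\lambda\mathcal Au(s,a)}\le e^{\lambda^2h(s)}$. Hence $\mathbb E_se^{-\lambda Y-\lambda^2H}\le1$. The Cauchy–Schwarz inequality yields $\mathbb E_se^{-\lambda Y/2}\le2^{k/2}$, which implies (5). □

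**Proof of Lemma 4.3.** Let $\mu=\mu_x$ and $q=q_\mu$. By Lemma 4.2, $\mathcal Au$ and $\mathcal Av$ are bounded by $20\gamma$ and have $L^2(q)$ norms at most $21\sqrt\gamma$. The first claim follows from (4).

Define the state function $c_{uv}(s)=\sum_a\mu(a\mid s)\,\mathcal Au(s,a)\,\mathcal Av(s,a)$, and let $\mu'=\mu_{x+\epsilon u}$. By (F2), $\mathcal A_{\mu'}v=\mathcal A_{\mu'}\mathcal A_\mu v$. The average of $\mathcal A_\mu v$ over actions drawn from $\mu'$ is $\epsilon c_{uv}+o(\epsilon)$. Thus, by (F3), the derivative of $\mathcal A_{\mu_x}v$ in direction $u$ is $(\mathcal A-I)c_{uv}$. Also by (F3),
$$\mathcal A(\mathcal Au\cdot\mathcal Av)=\mathcal Au\cdot\mathcal Av+(\mathcal A-I)c_{uv}.$$

Differentiate the Hessian formula in (4) by the product rule, using (4) again for the derivative of $q$. By (F1), state functions are orthogonal in $L^2(q)$ to advantages. We obtain
$$\nabla^3\Phi[u,u,v]=\big\langle(\mathcal Au)^2\mathcal Av+\mathcal Av\cdot\mathcal Ac_{uu}+2\,\mathcal Au\cdot\mathcal Ac_{uv},\ q\big\rangle .$$
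The first term is at most $20\gamma\cdot441\gamma$ in absolute value. Since $|c_{uv}|\le(c_{uu}+c_{vv})/2$, Lemma 4.2 applies to $c_{uu}$ and $c_{uv}$ with $B=441\gamma^2$. Their advantages therefore have $L^2(q)$ norms at most $C\gamma^{3/2}$. The Cauchy–Schwarz inequality bounds the other two terms by $C\gamma^2$. □

**Proof of Lemma 4.4.** Write $y=y^+-y^-$, $\nu=\nu[y]$, and $\mu=\mu_x$. By (4) and (F2), $\langle1,y\rangle=1$ and $\langle PW-W,y\rangle=0$ for every $W$. For $\|f\|_\infty\le1$, it follows that
$$\langle f,y-q_\nu\rangle=\langle\mathcal A_\nu f,y\rangle=-\langle\mathcal A_\nu f,y^-\rangle,$$
where the last equality uses (F1) and the definition of $\nu$. By Lemma 4.2,
$$\|y-q_\nu\|_1\le20\gamma\,\|y^-\|_1. \tag{14}$$

Let $v$ be the indicator of $\{y<0\}$, and run the chain of $\mu$ in stationarity. Put $\lambda=1/(60\gamma)$, $k=\lceil\lambda/(2\beta)\rceil$, and $n=k\gamma$. By (4), (F1), and the definition of the bias,
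$$\nabla^2\Phi(x)[u,v]=\sum_{j\ge0}\mathbb E[\mathcal A_\mu u(z_0)\,v(z_j)].$$
The function $\mathcal A_\mu u$ has mean zero and is bounded by $20\gamma$. By Assumption 2.1, the terms with $j\ge n$ sum to at most $C\gamma^2e^{-k}$ in absolute value. By stationarity, the other terms sum to $\mathbb E[v(z_{n-1})Y]$, where $Y=\sum_{j<n}\mathcal A_\mu u(z_j)$. Since $\beta\gamma\le1$,
$$\|y^-\|_1=-\langle v,y\rangle\le\mathbb E(-1-\beta Y)^++C\gamma e^{-k}.$$
The inequality $h^+\le(\beta/\lambda)e^{\lambda h/\beta}$ and (5) give
$$\mathbb E(-1-\beta Y)^+\le60\,e^{-\lambda/\beta}\,2^k\le120\,e^{-\lambda/(2\beta)} .$$
Thus $\|y^-\|_1\le C\gamma e^{-\lambda/(2\beta)}$, and (14) completes the proof. □

**Proof of Lemma 4.5.** Consider a phase $[i,n)$ with policy $\mu$. For $i\le t\le n$, define
$$F_t(s)=\sum_{j=t}^{n-1}\big(\mathbb E_\mu[r_j(z_j)\mid s_t=s]-\langle r_j,q_\mu\rangle\big).$$
Then $|F_t|\le11\gamma$ and $F_n=0$. The variables
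$$r_t(z_t)-\langle r_t,q_\mu\rangle+F_{t+1}(s_{t+1})-F_t(s_t)$$
are martingale differences bounded by $23\gamma$. Their sum over the phase differs from $\sum_{t=i}^{n-1}(r_t(z_t)-\langle r_t,q_\mu\rangle)$ by at most $11\gamma$. Concatenate the phases and apply Azuma's inequality. □
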